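# Seasonal restrictions in time-varying cointegration: how many years of data are needed?

Claude

*Autonomous unpublished manuscript*

**Summary**

With stationary regressors and a fixed number of years, a seasonal restriction on smooth time-varying coefficients cannot improve the rate of convergence. We show that it can do so with integrated regressors, and we determine when and by how much. The model has $p\ge2$ exogenous, driftless I(1) regressors that are not cointegrated among themselves, no intercept, and independent Gaussian errors. A fixed number $f$ of complete years is observed at increasing frequency. For exactly periodic coefficients with two bounded derivatives, the minimax average squared error, given the regressors, has order $n^{-24/19}$ if $f<p$, $n^{-3/2}$ if $f=p$, and $n^{-8/5}$ if $f>p$. In the first case the restriction gives no gain in rate. We also find the rate for every degree of approximate seasonality. It has four regimes when $f=p$, and for each coefficient it is governed by the weakest of the $p$ restrictions. If the smoothness class and the error variance are known, one estimator attains all these rates without knowing the degree of seasonality.

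**Keywords:** Time-varying coefficients, Seasonality, Cointegration, Minimax rates, Degenerate design

## 1 Introduction

Smoothly drifting regression coefficients have been estimated by kernel methods since Robinson (1989). Orbe, Ferreira and Rodríguez-Póo (2005) added seasonal information to this approach. In the model

$$y_t=\beta_t^Tx_t+u_t,\qquad t=1,\dots,n, \tag{1}$$

with $s$ observations per year, they require the mean square of $\beta_{jt}-\beta_{j,t-s}$ to be at most a tolerance $\rho_j$, for each of the $p$ coefficients. Their asymptotics keep the number of years $f=n/s$ fixed. For mixing regressors they obtain a mean average squared error of order $n^{-4/5}$, which is also the rate without the restriction. This cannot be improved. A periodic coefficient is still an arbitrary smooth function inside one year, so the bound of Stone (1982) applies.

The regressors in their application include log prices and log expenditure, which are often modelled as integrated. It is therefore natural to ask whether seasonal information is worth more for such regressors.

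Three lines of work bear on this question. The first is time-varying cointegration (Park and Hahn, 1999). Phillips, Li and Gao (2017) showed that the local signal matrix degenerates when $p\ge2$. With bandwidth $h$, the kernel estimator is normalized by $n\sqrt h$ in one direction and only by $nh$ in the others. Li, Phillips and Gao (2020) and Liao and Wang (2026) develop inference in related models. These results do not use seasonality. The second line is periodic cointegration (Boswijk and Franses, 1995), where the number of seasons is fixed and the number of years grows. The third concerns panels with individual-specific slopes. Chamberlain (1992) treats the regular case with more periods than slopes. Graham and Powell (2012) show that equality of these two numbers makes the estimation of average slopes irregular, and they trim units whose design determinant is small. This is the closest precedent for our threshold. To our knowledge, minimax rates under seasonal restrictions have not been obtained for integrated regressors.

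The mechanism is as follows. Over a short window, integrated regressors point almost in a single direction. A seasonal restriction links $f$ windows lying one year apart, and so supplies $f$ directions. If $f<p$, some direction is still missing and the rate does not change. If $f>p$, the directions span $\mathbb R^p$ at every date of the year and the degeneracy disappears. If $f=p$, their determinant behaves like a Brownian motion started at zero. The dates near its zeros then dominate the risk, and they also amplify any departure from periodicity.

We turn this description into matching upper and lower bounds for all tolerances. The unrestricted problem enters as a benchmark, and we prove what we need about it. Our results concern rates: we do not derive constants or limit distributions, and we report no simulations.

Section 2 gives the assumptions and the estimator, and Section 3 states the rates. Section 4 selects the control parameter from the data. The proofs are in the Appendix.

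## 2 The constrained nonparametric estimator

The integers $p\ge2$, $f\ge1$ and $m\ge2$ are fixed, $n=fs$, and $s\to\infty$. Time is measured in years, so that $\beta_t=\beta(t/s)$. We assume the following.

**(A.1)** (Smoothness) Each $\beta_j$ belongs to $C^m[0,f]$, and its derivatives of orders $0,\dots,m$ are bounded by a fixed $L>0$.

**(A.2)** (Seasonality) $n^{-1}\sum_{t=s+1}^n(\beta_{jt}-\beta_{j,t-s})^2\le\rho_j$ for $j=1,\dots,p$.

Let $\Theta=\Theta(\rho_1,\dots,\rho_p)$ be the class so defined, and put $\rho=\max_j\rho_j$. The tolerances may depend on $n$ in any way. A value $\rho_j\ge4L^2$ leaves $\beta_j$ unrestricted.

**(A.3)** (Integrated regressors) For each $n$, the regressors can be coupled with a driftless Brownian motion $B$ in $\mathbb R^p$, with $B(0)=0$ and fixed positive definite covariance $\Omega$, so that
$$\max_{t\le n}|x_t-\sqrt s\,B(t/s)|=O_p(n^{1/4}).$$

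This holds for a random walk with centred i.i.d. steps, finite fourth moments and nonsingular covariance (Einmahl, 1989). It remains true after adding a bounded seasonal pattern or a stationary process with finite fourth moments.

**(A.4)** (Errors) The $u_t$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the regressors.

Put $\epsilon=1/s$ and $\kappa=4m^2+2m-1$. Let $H$ and $h$ be powers of two with $H\asymp\epsilon^{(4m-2)/\kappa}$ and $h\asymp\epsilon^{4m/\kappa}$. Set $H_0=\epsilon^{1/(m+1)}$ and $w=H^{2m}$. Then

$$H^{2m}\asymp h^{2m-1},\qquad hH^{2m+1}\asymp\epsilon^2=H_0^{2m+2},\qquad \epsilon^{1/2}\ll h\ll H_0\ll H, \tag{2}$$

where $\ll$ means that the ratio is bounded by a negative power of $n$.

For $v\in(0,f]$, define the step functions $z(v)=x_{\lceil sv\rceil}/\sqrt s$ and $Y(v)=y_{\lceil sv\rceil}/\sqrt s$. For a date $r\in(0,1]$, let $Z(r)$ be the $f\times p$ matrix with rows $z(r+k)^T$, $k=0,\dots,f-1$. Let $\mathbf Y(r)$ be the vector with entries $Y(r+k)$. Put

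$$\gamma(r)=\min_{|a|=1}|Z(r)a|,\qquad \tilde\beta(r)=Z(r)^+\mathbf Y(r),$$

where $+$ denotes the pseudoinverse. Thus $\tilde\beta$ is the least squares estimator with seasonal dummies, and $\gamma$ measures how well it is identified.

The estimator has one control parameter $\tau\in[0,\infty]$. For a dyadic interval $I\subset(0,1]$ of length $\ell$, define

$$\theta_\ell=\max(\tau,\epsilon\ell^{-m-1/2}),\qquad I_\tau=\{r\in I:\gamma(r)\ge\theta_\ell\}.$$

We call $I$ *regular* if $|I_\tau|\ge\ell/2$. Polynomials always have degree less than $m$, and $\|\cdot\|_E$ is the norm of $L^2(E)$. Dyadic intervals of length $h$ are called *cells*. The operator $Q$ subtracts from a function its $L^2$ projection on the functions that are polynomial on each cell. The estimator is computed as follows.

1. Start from the dyadic intervals of length $H$ in $(0,1]$. Halve a regular interval whenever both halves are regular, and continue as long as possible. This stops because $\gamma$ is bounded.

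2. On each final regular interval $I$, find the vector polynomial $P$ that minimizes $\|\tilde\beta-P\|_{I_\tau}$. Use $P(r)$ as the estimate at $r+k$, for all $r\in I$ and all years $k$.

3. For each irregular initial interval $I$ and each year $k$, use the vector polynomial that minimizes $\|Q(Y-z^TP)\|_{I+k}$. If there are several, take the one of least norm.

4. Let $\widehat\beta_{\tau t}$ be the average of the resulting function over $((t-1)/s,t/s]$.

Given the regressors, $\widehat\beta_\tau$ is linear in $y$. Step 2 trims as in Graham and Powell (2012), with a window that widens where the design degenerates, as in Gaïffas (2005). Step 3 ignores seasonality. It is a local form of partialling out (Speckman, 1988), and it identifies $\beta$ from the fine fluctuations of the regressors.

## 3 Asymptotic Results

We use the mean average squared error, conditional on the regressors,

$$MASE(\widehat\beta)=E\big[\|\widehat\beta-\beta\|_n^2\mid x\big],\qquad \|\beta\|_n^2=(np)^{-1}\sum_{t=1}^n|\beta_t|^2 .$$

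For a single coefficient, the minimax risk over all estimators is

$$R_{nj}=\inf_{\widehat\beta_j}\ \sup_{\beta\in\Theta}E\Big[n^{-1}\sum_{t=1}^n(\widehat\beta_{jt}-\beta_{jt})^2\Bigm| x\Big].$$

Recall that $w\asymp n^{-4m(2m-1)/\kappa}$, and define

$$\psi_n(\rho)=\begin{cases}
w, & f<p,\\[2pt]
n^{-\frac{4m+1}{2m+2}}+\min\Big\{\rho^{\frac{4m+1}{4m+3}},\ \rho^{1/3}w^{2/3},\ w\Big\}, & f=p,\\[2pt]
n^{-\frac{4m}{2m+1}}+\min\{\rho,w\}, & f>p.
\end{cases}$$

**Theorem 1** *Under (A.1) to (A.4), there is a choice of $\tau$, depending on $\rho$ and the regressors but not on $y$, such that*
$$\sup_{\beta\in\Theta}MASE(\widehat\beta_\tau)=O_p(\psi_n(\rho)).$$
*Instead of (A.4), it suffices that the errors have, given the regressors, mean zero and covariance matrix at most $\sigma^2I_n$.*

**Theorem 2** *Under (A.1) to (A.4), $\psi_n(\rho)/R_{nj}=O_p(1)$ for every $j=1,\dots,p$.*

Thus every $R_{nj}$ has exact order $\psi_n(\rho)$ in probability. The first corollary specializes this to the smoothness considered by Orbe et al. (2005).

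**Corollary 1** *Assume (A.1) to (A.4) with $m=2$. The minimax order is $n^{-24/19}$ if $f<p$, and $n^{-8/5}+\min\{\rho,n^{-24/19}\}$ if $f>p$. If $f=p$, it is as follows.*

| Tolerance | Minimax order |
|---|---|
| $\rho\le n^{-11/6}$ | $n^{-3/2}$ |
| $n^{-11/6}\le\rho\le n^{-33/19}$ | $\rho^{9/11}$ |
| $n^{-33/19}\le\rho\le n^{-24/19}$ | $\rho^{1/3}n^{-16/19}$ |
| $\rho\ge n^{-24/19}$ | $n^{-24/19}$ |

**Corollary 2** *Under (A.1) to (A.4), the minimax order of a given coefficient is smaller than its unrestricted order $w$ if and only if $f\ge p$ and $\rho_i=o(w)$ for every $i$.*

Both corollaries follow by evaluating $\psi_n$. Under exact periodicity, the $p$-th and the $(p+1)$-th year each improve the exponent, and no other year does. Moreover, one unrestricted coefficient removes the gain in rate for all the others, even if they are exactly periodic.

## 4 Selection of the control parameter

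The tolerances are rarely known. We show that the method of Lepski (1990) adapts to them with no logarithmic loss, when $m$, $L$ and $\sigma$ are known.

Let $\mathcal T$ consist of $\infty$ and the powers of two in $[H_0^{1/2},1]$. Let $\omega_\tau$ be $\sigma$ times the operator norm of $y\mapsto\widehat\beta_\tau$, from the Euclidean norm to $\|\cdot\|_n$. Put $\varrho_l=2^l\epsilon^2$ for $l=0,1,\dots$, stopping at the first value that is at least $4L^2$. Define

$$T_l=\min_{\tau\in\mathcal T}\Big\{\sup_{\Theta(\varrho_l,\dots,\varrho_l)}MASE(\widehat\beta_\tau)^{1/2}+\omega_\tau\sqrt{6\log n}\Big\},$$

and let $\widehat\beta^{(l)}$ be the estimator with a minimizing $\tau$. The numbers $T_l$ do not involve $y$ and are nondecreasing in $l$. Let $\hat l$ be the smallest $l$ such that

$$\|\widehat\beta^{(l)}-\widehat\beta^{(l')}\|_n\le2T_{l'}\quad\text{for all } l'\ge l.$$

Let $\widehat\beta^*$ be $\widehat\beta^{(\hat l)}$ with its entries truncated to $[-L,L]$.

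**Theorem 3** *Under (A.1) to (A.4), for every sequence of tolerances,*
$$\sup_{\beta\in\Theta}MASE(\widehat\beta^*)=O_p(\psi_n(\rho)).$$

## APPENDIX

We write "w.h.p." for "with probability tending to one". The letters $c,C$ denote positive constants that do not depend on $n$, and $\ell$ runs over powers of two. Let $X(r)$ be the matrix with rows $B(r+k)^T$, $k=0,\dots,f-1$. By (A.3), the Brownian modulus of continuity and (2),

$$\|z-B\|_\infty=O_p(\epsilon^{1/4})=o_p(h^{1/2}). \tag{3}$$

The rescaled noise $e(v)=u_{\lceil sv\rceil}/\sqrt s$ satisfies, by the Cauchy–Schwarz inequality on each sampling interval,

$$E\Big[\Big(\int Fe\Big)^2\Bigm|x\Big]\le\sigma^2\epsilon^2\|F\|^2 \tag{4}$$

for any function $F$ determined by the regressors. For a vector polynomial $P$ on an interval $I$, the Remez and Markov inequalities give

$$\|P\|_I\le C\|P\|_E\ \text{ if }E\subset I,\ |E|\ge|I|/2,\qquad \sup_I|P'|\le C|I|^{-3/2}\|P\|_I. \tag{5}$$

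For a square matrix $M$, let $\mathbf c(M)$ be the vector of cofactors of its first row, so that $M\mathbf c(M)=(\det M,0,\dots,0)^T$. When $f=p$, put $D(r)=\det X(r)$.

We first prove five lemmas.

**Lemma 1** *The following hold almost surely.*

*(a) If $f>p$, then $X(r)$ has rank $p$ for all $r\in[0,1]$.*

*(b) If $f=p$, then $\mathbf c(X(r))\ne0$ for all $r\in[0,1]$.*

*(c) Let $f=p$ and fix $i,j$. There are a closed interval $U\subset(0,1)$, on which $B_i(r)\,\mathbf c_j(X(r))\neq0$, and a number $c_B\in(0,1]$ with the following property. For every $\tau\in(0,1]$, $U$ contains $\lceil c_B/\tau\rceil$ disjoint intervals of length $c_B\tau^2$ on which $|D|\le\tau$.*

**Proof:** On $[0,1/2]$ write $X(r)=X(0)+W(r)$. The rows of $W$ are independent Brownian motions, and the first row of $X(0)$ is zero. Given $W$, the other rows of $X(0)$ have a nondegenerate Gaussian law, because they involve the increments of $B$ over the second halves of the years. The law of $(X(0),W)$ is therefore equivalent to the product of its marginals. For almost sure statements we may treat the two as independent. The same holds on $[1/2,1]$, where all rows of $X(1/2)$ are nondegenerate.

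At positive times, a nondegenerate Brownian motion does not hit a given smooth submanifold of codimension at least two (Friedman, 1976, Chapter 11). The same follows for a real algebraic set of such codimension, since it is a finite union of these manifolds. The $a\times b$ matrices of deficient rank have codimension $|a-b|+1$. We apply this to $X$ for (a), and to its last $p-1$ rows for (b). At $r=0$ these matrices have full rank almost surely.

For (c), work on $[0,1/2]$. The determinant is linear in each row, so $D$ is a continuous local martingale with $D(0)=0$. By (b), the derivative of $\langle D\rangle$ is continuous and positive. Hence $D=W^*\circ\langle D\rangle$, where $W^*$ is a standard Brownian motion and the time change is bi-Lipschitz.

Choose $r_0\in(0,1/2)$ in the support of the local time of $D$ at zero. The determinant is an irreducible polynomial, and it divides neither an entry nor a cofactor. Its common zeros with either therefore have codimension at least two. Since $D(r_0)=0$, it follows that $B_i\,\mathbf c_j(X)\ne0$ at $r_0$, and hence on a closed neighbourhood $U$.

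Consider the excursions of $W^*$ with absolute height at most $\tau$ and duration at least $\tau^2$. By Itô's theorem and scaling, they form a Poisson process in local time with rate $c_0/\tau$, where $0<c_0<\infty$ (Revuz and Yor, 1999, Chapter XII). By Chebyshev's inequality and the Borel–Cantelli lemma, their number in each rational interval of local time is asymptotic to its mean, as $\tau\to0$ along powers of two. The local time increases on $U$, so the claim holds for all small $\tau$. Decreasing $c_B$ extends it to all $\tau\le1$. •

When $f=p$, put $d(r)=D(r)/|\mathbf c(X(r))|$.

**Lemma 2** *Let $f=p$, $\ell\le1/2$ and $\theta>0$. Let $N(\ell,\theta)$ be the number of dyadic intervals of length $\ell$ in $(0,1]$ on at least half of which $|d|\le\theta$. For every integer $q\ge1$,*
$$EN(\ell,\theta)\le C_q\,\ell^{-1/2}(\theta/\sqrt\ell)^q .$$

**Proof:** Condition on the path of $B$ on $[1,f]$. Then $d(r)=\nu(r)^TB(r)$ with known unit vectors $\nu(r)$, and $B$ is a Brownian bridge on $[0,1]$. Let $0=r_0<r_1<\dots<r_q<1$. Given also the path up to $r_{a-1}$, the variable $d(r_a)$ is Gaussian with variance at least $c(r_a-r_{a-1})(1-r_a)/(1-r_{a-1})$. Therefore

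$$P\big(\max_{1\le a\le q}|d(r_a)|\le\theta\big)\le C_q\theta^q\Big[r_1(1-r_q)\prod_{a=2}^q(r_a-r_{a-1})\Big]^{-1/2}.$$

Integrate over ordered points in a dyadic interval $I$, and sum over $I$. Each of the $q-1$ gaps contributes at most $2\sqrt\ell$. One of $r_1$ and $1-r_q$ is at least $1/2$, and the singularity in the other is integrable. Thus
$$\sum_IE\,|\{r\in I:|d(r)|\le\theta\}|^q\le C_q\theta^q\ell^{(q-1)/2}.$$
Markov's inequality at level $(\ell/2)^q$ finishes the proof. •

The lower bounds need a smooth approximation of the regressors. Plain smoothing would lose a logarithm in the derivative bounds, so we discard unusually large oscillations. A bar denotes the step function that takes, on each cell, the value at its left end.

**Lemma 3** *W.h.p. there is a smooth $g:[0,f]\to\mathbb R^p$ such that*
$$\|g^{(q)}\|_\infty\le Ch^{1/2-q}\quad(1\le q\le m),\qquad \|g-B\|_\infty\le Ch^{1/2}\log^3n,$$
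*and such that every interval $I\subset[0,f]$ with $|I|\ge h_1:=\sqrt{hH_0}$ satisfies*
$$\epsilon\sum_{t/s\in I}|z(t/s)-g(t/s)|^2\le Ch|I|,\qquad \|B-\bar B\|_I^2\le Ch|I|.$$

**Proof:** Extend $B$ to a two-sided Brownian motion. For $\ell\le1$ and integers $a$ with $a\ell\in[-1,f+1]$, let $\xi_{\ell a}$ be $\ell^{-1/2}$ times the oscillation of $B$ on $[(a-3)\ell,(a+3)\ell]$. These variables have a common law with Gaussian tails, and for fixed $\ell$ they are 6-dependent. W.h.p.,

$$\xi_{\ell a}\le\log n\quad(\ell\ge h),\qquad \ell\sum_{a\ell\in I}\xi_{\ell a}^{10}\le C|I|\quad(\ell\le h\log^4n,\ |I|\ge h_1). \tag{6}$$

The first statement is a union bound. For the second, apply Rosenthal's inequality to each residue class of $a$ modulo 6. For a fixed interval of length $h_1$, the failure probability is at most $C_q(\ell/h_1)^q$ for every $q$. Since $h\ll h_1$, we can sum this over $\ell$ and over a partition into such intervals. The case $\ell=h$ of (6) gives the bound on $B-\bar B$.

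Let $B_\ell$ be the convolution of $B$ with a fixed smooth density rescaled to have support $[-\ell,\ell]$. Let $\chi$ be smooth and supported in $[-1,1]$, with integer translates that sum to one. On $[0,f]$,

$$B=B_2+\sum_{\ell\le1}\sum_a\Delta_{\ell a},\qquad \Delta_{\ell a}=(B_\ell-B_{2\ell})\,\chi(\cdot/\ell-a),$$

and $\|\Delta_{\ell a}^{(q)}\|_\infty\le C\ell^{1/2-q}\xi_{\ell a}$ for $0\le q\le m$. At each scale the supports have bounded overlap.

Define $g$ by keeping the first term and those $\Delta_{\ell a}$ with $\ell\ge h$ and $\xi_{\ell a}\le(\ell/h)^{1/4}$. For $q\ge1$,
$$\|g^{(q)}\|_\infty\le O_p(1)+C\sum_{\ell\ge h}\ell^{1/2-q}(\ell/h)^{1/4}\le Ch^{1/2-q}\quad\text{w.h.p.}$$

The terms with $\ell<h$ sum to $B-B_h$, which is at most $Ch^{1/2}\log n$ in norm. By (6), no term with $\ell>h\log^4n$ is dropped. This gives the uniform bound on $g-B$.

A dropped term with $\ell\ge h$ has $\xi_{\ell a}^2\le(h/\ell)^2\xi_{\ell a}^{10}$. Hence, by (6),

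$$\|B-g\|_I\le C|I|^{1/2}\Big(\sum_{\ell<h}\ell^{1/2}+\sum_{\ell\ge h}\ell^{1/2}\frac h\ell\Big)\le C(h|I|)^{1/2}.$$

The discrete bound follows from this and (3), since $g$ moves by at most $C\epsilon h^{-1/2}\le h^{1/2}$ over a sampling interval. •

**Lemma 4** *W.h.p., for all dyadic intervals $J\subset(0,f]$ of length $H$ and all vector polynomials $P$,*
$$\|Q(z^TP)\|_J^2\ge ch\|P\|_J^2. \tag{7}$$
*The fit $\widehat P$ of Step 3 satisfies $E[\|\widehat P-\beta\|_J^2\mid x]\le O_p(1)H^{2m+1}$, uniformly in $J$ and in $\beta$ satisfying (A.1).*

**Proof:** On each cell, $h^{-2}\int(QB)(QB)^T$ depends only on the increments of $B$ in that cell. These matrices are i.i.d., with a law that does not depend on $h$. They are almost surely positive definite, because every nonzero linear combination of the components of $B$ has positive quadratic variation. Choose $c$ so that the least eigenvalue exceeds $c$ with probability at least $3/4$. By Hoeffding's inequality and $h\ll H$, w.h.p. this occurs in at least half of the cells of every $J$. Let $E$ be the union of those cells.

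Since $Q(\bar B^TP)=0$,
$$Q(B^TP)=(QB)^T\bar P+Q\big((B-\bar B)^T(P-\bar P)\big).$$
By (5), the first term has norm at least $c\sqrt h\|\bar P\|_E\ge c'\sqrt h\|P\|_J$. By (5) and Lemma 3, the second has norm at most $C\sqrt h\,(h/H)\|P\|_J$. Together with (3), this gives (7).

Let $P_J$ be a Taylor polynomial of $\beta$ on $J$, and put $R=\beta-P_J$. Then $|R|\le CH^m$ and $|R^{(m)}|\le C$. Writing $z=(z-\bar B)+\bar B$, we get

$$\|Q(z^TR)\|_J^2\le CH^{2m}hH+C\|B\|_\infty^2h^{2m}H=O_p(1)\epsilon^2 .$$

Now $Y-z^TP_J=z^TR+e+O(\epsilon\|z\|_\infty)$. The function $Q(z^T(\widehat P-P_J))$ is the projection of $Q(Y-z^TP_J)$ on a space of dimension at most $mp$. By (4), its conditional mean square is $O_p(1)\epsilon^2$. The result follows from (7) and $\epsilon^2/h\asymp H^{2m+1}$. •

**Lemma 5** *Let $N_\ell$ be the number of irregular dyadic intervals of length $\ell$ in $(0,1]$. Uniformly in $\tau\in(0,\infty]$,*
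$$\sup_\Theta MASE(\widehat\beta_\tau)\le O_p(1)\Big\{\sum_{\ell\le H}\ell^{2m+1}N_\ell+\frac{\rho+\epsilon^2}{\tau^2}+\epsilon^2\Big\}.$$

**Proof:** Write $\mathbf Y(r)=Z(r)\beta(r)+\zeta(r)+\mathbf e(r)$, where $\mathbf e(r)$ has entries $e(r+k)$. By (A.1) and (A.2),

$$\|\beta(\cdot+k)-\beta\|_{(0,1]}^2\le C(\rho+\epsilon^2),\qquad \|\zeta\|_{(0,1]}^2\le C\|z\|_\infty^2(\rho+\epsilon^2).$$

Let $I$ be a final regular interval of length $\ell$. On $I_\tau$ we have $\tilde\beta=\beta+Z^+(\zeta+\mathbf e)$ and $\|Z^+\|\le1/\theta_\ell$. Compare the fit $\widehat P$ with a Taylor polynomial of $\beta$, and use (4) and (5). This gives

$$E[\|\widehat P-\beta\|_I^2\mid x]\le C\big(\ell^{2m+1}+\theta_\ell^{-2}\epsilon^2+\theta_\ell^{-2}\|\zeta\|_I^2\big)\le C\big(\ell^{2m+1}+\tau^{-2}\|\zeta\|_I^2\big).$$

Each such $I$ has an irregular half, so there are at most $N_{\ell/2}$ of length $\ell$. Using the fits in the other years adds $C(\rho+\epsilon^2)$. This term arises only if some interval is regular, in which case $\tau\le C\|z\|_\infty$, so it is covered by the stated bound. By Lemma 4, Step 3 contributes $O_p(1)H^{2m+1}N_H$. Step 4 adds $C\epsilon^2$. •

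For the case $f=p$, put
$$V(\tau)=\tau\min(\tau^2,H)^{2m}.$$
Let $\tau_\rho$ be the point of $[H_0^{1/2},1]$ nearest to the solution of $\tau^2V(\tau)=\rho$. Solving separately for $\tau^2\le H$ and for $\tau^2\ge H$ shows that $V(\tau_\rho)\asymp\psi_n(\rho)$.

**Proof of Theorem 1:** We always have $N_\ell\le1/\ell$. So $\tau=\infty$ gives the bound $O_p(w)$ in Lemma 5, which settles the cases $f<p$ and $\rho\ge w$. Assume now that $\rho<w$.

Let $f>p$, and put $\gamma_*=\min(1,\min_r\gamma(r))$. By Lemma 1(a) and (3), $1/\gamma_*=O_p(1)$. Take any $\tau\in[\gamma_*/2,\gamma_*]$. Then $N_\ell=0$ whenever $\epsilon\ell^{-m-1/2}\le\gamma_*$. Lemma 5 gives the bound $O_p(\epsilon^{4m/(2m+1)}+\rho)$.

Let $f=p$, and take any nonrandom $\tau\in[\tau_\rho,2\tau_\rho]$. The least singular value of $X(r)$ is at least $|D(r)|/\|X(r)\|^{p-1}$. By Lemma 1(b) and (3),
$$\sup_r\frac{|d(r)|}{\gamma(r)+H_0^{1/2}}=O_p(1).$$
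Since $\theta_\ell\ge H_0^{1/2}$, the event that $N_\ell\le N(\ell,K\theta_\ell)$ for all $\ell\le H$ has probability arbitrarily close to one when the constant $K$ is large.

Put $b=\min(\tau^2,H)\ge H_0$. Apply Lemma 2 with $q=1$ for $\ell\le b$. For $b<\ell\le H$ we have $b=\tau^2$ and $\theta_\ell=\tau$, and we take $q=4m+2$. The result is

$$E\sum_{\ell\le H}\ell^{2m+1}N(\ell,K\theta_\ell)\le C_K\sum_{\ell\le b}\big(\tau\ell^{2m}+\epsilon\ell^{m-1/2}\big)+C_K\sum_{b<\ell\le H}\tau^{4m+2}\ell^{-1/2}\le C_KV(\tau),$$

where we used $\epsilon\le b^{m+1}$ and $b^{1/2}\le\tau$. Finally, $\rho/\tau^2\le V(\tau)$ and $\epsilon^2/\tau^2\le H_0^{2m+1}\le V(\tau)$. Lemma 5 gives the claim. The errors entered only through (4), which proves the last statement. •

**Proof of Theorem 2:** Fix $j$, and choose $i$ with $\rho_i=\rho$. In this proof constants may depend on the path of $B$. The law of $B$ does not depend on $n$, so these constants and their reciprocals are $O_p(1)$. All statements hold w.h.p.

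We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that the functions $\delta_I$ have disjoint supports and that all their subset sums lie in $\Theta$. Suppose also that

$$\mathcal K_I:=(2\sigma^2)^{-1}\sum_t\big(x_t^T\delta_I(t/s)\big)^2\le1\quad\text{for each }I.$$

Then $R_{nj}\ge cn^{-1}\sum_I\sum_t\delta_{Ij}(t/s)^2$.

*The construction.* Let $G(r)$ have rows $g(r+k)^T$, with $g$ from Lemma 3. Take disjoint intervals $I$, with lengths of order $b$ and total length $\Lambda$, in a closed interval $U\subset(0,1)$. Let $\varphi_I$ be a fixed nonzero smooth bump, rescaled to have its support inside $I$. Put

$$\delta_I(r+k)=a\,\varphi_I(r)\,\eta_k(G(r)),\qquad k=0,\dots,f-1.$$

The maps $\eta_k$ take values in $\mathbb R^p$ and are smooth near the compact set $X(U)$. In each case below, the $j$-th component of some $\eta_k$ is bounded away from zero. Assouad's lemma, once its conditions are checked, then gives

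$$R_{nj}\ge ca^2\Lambda. \tag{8}$$

Suppose that $H_0\le b\le H$ and $a\le c_1b^m$, with $c_1$ small. By Lemma 3 and the chain rule, the $q$-th derivative of $\eta_k\circ G$ is $O(h^{1/2-q})$ for $1\le q\le m$. By Leibniz's rule and (2), the derivatives of $\delta_I$ up to order $m$ are bounded by
$$Ca(b^{-m}+h^{1/2-m})\le Cc_1 .$$
So all subset sums satisfy (A.1). Suppose in addition that

$$g(r+k)^T\eta_k(G(r))=0\quad\text{for all }k\text{ and all }r\in U. \tag{9}$$

Then $z^T\delta_I=(z-g)^T\delta_I$, and Lemma 3 and (2) give
$$\mathcal K_I\le C\epsilon^{-2}a^2hb\le Cc_1^2\le1 .$$
It remains to choose the $\eta_k$ and to check (A.2). We write $e_1,\dots,e_p$ for the unit vectors.

*Case $f<p$.* Choose $f$ columns other than the $j$-th. The corresponding minor of $X(r)$ is nonzero on an interval $U$ around $1/2$. For matrices $M$ near $X(U)$, Cramer's rule gives a smooth $\eta$ with $M\eta(M)=0$ and $j$-th component one. Take $\eta_k=\eta$ for all $k$, with $b=H$, $a=c_1H^m$ and $\Lambda\ge c$. The perturbations are exactly periodic and satisfy (9). So (8) gives $R_{nj}\ge cw$.

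*Case $f>p$.* First take $\eta_k=e_j$, $b=\epsilon^{2/(2m+1)}$, $a=c_1b^m$ and $\Lambda\ge c$. These periodic bumps satisfy (A.1) directly, and $\mathcal K_I\le C\epsilon^{-2}a^2b\le1$. Hence $R_{nj}\ge c\epsilon^{4m/(2m+1)}$.

Next choose $j'\ne i$, with $j'=j$ if $j\ne i$. Let $U$ be an interval around $1/2$ on which no entry of $X$ vanishes. Take

$$\eta_k(G(r))=e_{j'}-\frac{g_{j'}(r+k)}{g_i(r+k)}\,e_i,$$

with $b=H$, $a=c_1\min(\rho,w)^{1/2}$ and $\Lambda\ge c$. Then (9) holds. Only the $i$-th coefficient can fail to be periodic, and for it the left side of (A.2) is at most $Ca^2\le\rho$. So $R_{nj}\ge c\min(\rho,w)$.

*Case $f=p$.* Take $U$ from Lemma 1(c), and put $\tau=\tau_\rho$, $b=\min(\tau^2,H)$ and $a=c_1b^m$. In each interval provided by that lemma, take $\lfloor\tau^2/b\rfloor$ disjoint subintervals of length $c_Bb$. Then $c_B^2\tau/2\le\Lambda\le2\tau$.

Let $\eta(M)=\mathbf c(M)/\mathbf c_j(M)$, which has $j$-th component one. Then
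$$G\eta(G)=(\alpha,0,\dots,0)^T,\qquad \alpha=\det G/\mathbf c_j(G).$$
By Lemma 3, (2) and (3), both $\|g-B\|_\infty$ and $\|z-g\|_\infty$ are at most $H_0^{1/2}\le\tau$. Since $|D|\le\tau$ on the chosen intervals, $|\alpha|\le C\tau$ there.

If $\tau=H_0^{1/2}$, take $\eta_k=\eta$ for all $k$. These perturbations are exactly periodic, and $|z^T\delta_I|\le Ca\tau$. Therefore
$$\mathcal K_I\le C\epsilon^{-2}a^2\tau^2b=Cc_1^2\le1.$$

If $\tau>H_0^{1/2}$, then $\tau^2V(\tau)\le\rho$. Keep $\eta_k=\eta$ for $k\ge1$, and correct the first year by setting
$$\eta_0(G(r))=\eta(G(r))-\frac{\alpha(r)}{g_i(r)}\,e_i .$$
Now (9) holds. Only the $i$-th coefficient can fail to be periodic, and for it the left side of (A.2) is at most
$$Ca^2\tau^2\Lambda\le Cc_1^2\tau^2V(\tau)\le\rho .$$

In both situations (8) gives $R_{nj}\ge cb^{2m}\tau=cV(\tau_\rho)$. •

**Proof of Theorem 3:** We may assume $\rho\le4L^2$. Let $l^*$ be the first index with $\varrho_{l^*}\ge\rho$. Fix $\beta\in\Theta$ and condition on the regressors. By Gaussian concentration, for each $l\ge l^*$ we have $\|\widehat\beta^{(l)}-\beta\|_n\le T_l$ with probability at least $1-n^{-3}$. When all these $O(\log n)$ events occur, $\hat l\le l^*$ and $\|\widehat\beta^{(\hat l)}-\beta\|_n\le3T_{l^*}$. Truncation does not increase the loss, and it bounds the loss by $4L^2$. Hence

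$$\sup_\Theta MASE(\widehat\beta^*)\le9T_{l^*}^2+O(n^{-2}).$$

We have $\varrho_{l^*}\le2\rho+\epsilon^2$, so $\psi_n(\varrho_{l^*})\asymp\psi_n(\rho)$. W.h.p., $\mathcal T$ contains one of the values of $\tau$ allowed in the proof of Theorem 1 for the tolerance $\varrho_{l^*}$. It remains to show that $\omega_\tau^2\log n=O_p(\psi_n(\rho))$ for this $\tau$.

Since $\|Y\|_{(0,f]}=\epsilon|y|$, inequalities (5) and (7) give, w.h.p.,

$$\omega_\tau^2\le C\epsilon^2\tau^{-2}+CH^{2m+1}\,1\{N_H>0\}.$$

If $\tau=\infty$, this is $O(wH)$, while $\psi_n\asymp w$. If $\tau<\infty$ and $f>p$, then $1/\tau=O_p(1)$ and $N_H=0$ w.h.p. Both cases give the required bound.

Let $\tau<\infty$ and $f=p$. The first term is at most $CH_0^{2m+1}\ll\psi_n$. The second is also $\ll\psi_n$ if $V(\tau)\ge H^{2m+3/4}$. Otherwise $\tau/\sqrt H\le H^{1/(16m+4)}$ and $\theta_H=\tau$. Lemma 2 with $q=8m+3$ then gives $EN(H,K\tau)\to0$ for every $K$, so $N_H=0$ w.h.p. •

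## References

Boswijk, H. P. and P. H. Franses (1995), Periodic Cointegration: Representation and Inference, *Review of Economics and Statistics*, **77**, 436-454.

Chamberlain, G. (1992), Efficiency Bounds for Semiparametric Regression, *Econometrica*, **60**, 567-596.

Einmahl, U. (1989), Extensions of Results of Komlós, Major, and Tusnády to the Multivariate Case, *Journal of Multivariate Analysis*, **28**, 20-68.

Friedman, A. (1976), *Stochastic Differential Equations and Applications*, Vol. 2, New York: Academic Press.

Gaïffas, S. (2005), Convergence Rates for Pointwise Curve Estimation with a Degenerate Design, *Mathematical Methods of Statistics*, **14**, 1-27.

Graham, B. S. and J. L. Powell (2012), Identification and Estimation of Average Partial Effects in "Irregular" Correlated Random Coefficient Panel Data Models, *Econometrica*, **80**, 2105-2152.

Lepski, O. V. (1990), On a Problem of Adaptive Estimation in Gaussian White Noise, *Theory of Probability and Its Applications*, **35**, 454-466.

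Li, D., P. C. B. Phillips and J. Gao (2020), Kernel-Based Inference in Time-Varying Coefficient Cointegrating Regression, *Journal of Econometrics*, **215**, 607-632.

Liao, H. and X. Wang (2026), Testing for Smooth Structural Change in Cointegrated Systems, arXiv:2608.03773.

Orbe, S., E. Ferreira and J. Rodríguez-Póo (2005), Nonparametric Estimation of Time Varying Parameters under Shape Restrictions, *Journal of Econometrics*, **126**, 53-77. (Our description follows the working paper version.)

Park, J. Y. and S. B. Hahn (1999), Cointegrating Regressions with Time Varying Coefficients, *Econometric Theory*, **15**, 664-703.

Phillips, P. C. B., D. Li and J. Gao (2017), Estimating Smooth Structural Change in Cointegration Models, *Journal of Econometrics*, **196**, 180-195.

Revuz, D. and M. Yor (1999), *Continuous Martingales and Brownian Motion*, 3rd ed., Berlin: Springer.

Robinson, P. M. (1989), Nonparametric Estimation of Time-Varying Parameters, in *Statistical Analysis and Forecasting of Economic Structural Change* (P. Hackl, ed.), Berlin: Springer, 253-264.

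Speckman, P. (1988), Kernel Smoothing in Partial Linear Models, *Journal of the Royal Statistical Society B*, **50**, 413-436.

Stone, C. J. (1982), Optimal Global Rates of Convergence for Nonparametric Regression, *Annals of Statistics*, **10**, 1040-1053.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
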